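# Monotonicity conditions forced by no-regret learning in finite games and equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-regret learning is known to approach Nash equilibria on average in zero-sum polymatrix games. This paper proves a converse, for any number of players and without genericity assumptions. In a finite game, the average strategies converge along every no-regret sequence if and only if, after rescaling the costs, the game restricted to the support of some profile is strategically pairwise zero-sum, has that profile as its only equilibrium, and a strict Minty inequality holds outside the support. Among smooth convex equilibrium problems on compact sets, those whose linear perturbations are all solved by averaging no-regret sequences are characterized too. For a single bifunction the criterion is one inequality. It follows from exactly seven of the twelve monotonicity conditions of Bigi and Passacantando, and it coincides with c-monotonicity for linear problems.

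**Keywords:** equilibrium problems; monotonicity; no-regret learning; coarse correlated equilibria; polymatrix games.

**AMS Subject Classification:** 90C33; 91A26; 91A10; 47H05

## 1. Introduction

Nash games and variational inequalities are both instances of the equilibrium problem

$$\text{find } x^*\in C \text{ s.t. } f(x^*,y)\ge 0,\quad \forall y\in C. \tag{EP}$$

A general way to attack (EP) is to generate a sequence with vanishing regret and to average it. In a game, the empirical distribution of such a sequence approaches the coarse correlated equilibria. The approach is therefore guaranteed to work precisely when the mean of every coarse correlated equilibrium is a Nash equilibrium, a property known as *equilibrium collapse*.

Collapse holds in two-player zero-sum games, in zero-sum polymatrix games [3–5], in socially concave games [6] and in monotone variational inequalities (see [16]). These are sufficient conditions, as are the twelve monotonicity assumptions that Bigi and Passacantando [2] collected from convergence theorems for (EP) and compared with each other. The present paper asks the opposite question: how much monotonicity does convergence force?

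Some converse results are available. For two players, Moulin and Vial [10] linked strategically zero-sum games to the impossibility of improving completely mixed equilibria by coarse correlation. Sandomirskiy and Wincelberg [13] characterized the finite games with a unique coarse correlated equilibrium, a stronger requirement that already fails in rock–paper–scissors. The duality between Minty solutions and strict coarse equilibria is exploited in [1]. To the author's knowledge, no converse of the collapse theorem for polymatrix games has been given.

The main result, Theorem 4.2, describes all the finite games in which the averages converge along every no-regret sequence. Equivalently, it describes collapse in all the finite games with an isolated equilibrium, and hence in almost all finite games. In particular, *a game with an isolated completely mixed equilibrium collapses if and only if it is strategically a weighted zero-sum polymatrix game*. The absence of interactions among three or more players is part of the conclusion, not an assumption.

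Section 2 gives the definitions. Section 3 characterizes collapse under all linear perturbations for smooth convex problems and relates it to the twelve conditions. Section 4 deals with finite games and with linear equilibrium problems.

## 2. Regret, coarse solutions and t-monotonicity

Since each player has a separate regret, the problem is split into $N\ge1$ blocks. Throughout the paper $C=C_1\times\dots\times C_N$, where each $C_i$ is compact, convex and not a singleton. Interiors and gradients are taken in the affine hulls. Each function $f_i(x,y_i)$ is continuously differentiable around $C\times C_i$, is convex in $y_i\in C_i$ and satisfies $f_i(x,x_i)=0$.

A *solution* is a point $x^*\in C$ such that $f_i(x^*,y_i)\ge0$ for all $i$ and $y_i\in C_i$. For any positive weights $\lambda$, this is (EP) with

$$f_\lambda(x,y)=\sum_i\lambda_if_i(x,y_i),$$

so a solution exists by Fan's theorem [7]. The case $N=1$ is (EP) itself. A game with costs $c_i$ corresponds to $f_i(x,y_i)=c_i(y_i,x_{-i})-c_i(x)$, and $f_\lambda$ is then its weighted Nikaido–Isoda bifunction.

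**Definition 2.1** A sequence $\{x^t\}\subseteq C$ has *no regret* if

$$\liminf_{T\to\infty}\ \min_{y_i\in C_i}\ \frac1T\sum_{t=1}^Tf_i(x^t,y_i)\ge0,\qquad i=1,\dots,N.$$

A probability measure $\sigma$ on $C$ is a *coarse solution* if

$$\int f_i(x,y_i)\,d\sigma(x)\ge0,\qquad \forall y_i\in C_i,\ i=1,\dots,N. \tag{1}$$

The problem *collapses* if the mean of every coarse solution is a solution.

In games, coarse solutions are the coarse correlated equilibria. The next two lemmas are standard in substance.

**Lemma 2.2** *The cluster points of the averages $\frac1T\sum_{t\le T}x^t$ of no-regret sequences are exactly the means of the coarse solutions. Moreover, the following statements are equivalent:*

a) *the averages converge along every no-regret sequence;*

b) *all the coarse solutions have the same mean;*

c) *the problem collapses and has an isolated solution.*

*Proof.* The empirical measures of a sequence lie in a weakly compact set, and their cluster points satisfy (1) if the sequence has no regret. Conversely, any coarse solution $\sigma$ is the weak limit of the empirical measures of some sequence, for instance almost every independent sample from $\sigma$. By equicontinuity the integrals in (1) converge uniformly in $y_i$, so this sequence has no regret. This proves the first claim and b) ⇒ a).

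If b) fails, take two no-regret sequences whose averages have different limits. For each $\delta>0$ there is $K_\delta$ such that any initial segment of length $m$ of either sequence has total regret at most $\delta m+K_\delta$. Concatenate initial segments of the two sequences alternately, with rapidly growing lengths. Only $o(T)$ segments begin before time $T$, so the new sequence has no regret, while its averages oscillate. Hence a) ⇒ b).

Finally, the means of the coarse solutions form a convex set which contains the nonempty solution set. This gives b) ⇔ c). ∎

**Lemma 2.3** *Let $x\in C$. If $f_i((z_i,x_{-i}),x_i)\le0$ for all $z_i\in C_i$, then $f_i(x,y_i)\ge0$ for all $y_i\in C_i$.*

*Proof.* Let $z=(x_i+t(y_i-x_i),x_{-i})$ with $t\in(0,1)$. Convexity gives

$$0=f_i(z,z_i)\le(1-t)f_i(z,x_i)+tf_i(z,y_i)\le tf_i(z,y_i).$$

Divide by $t$ and let $t\downarrow0$. ∎

Set $G_i(x)=\nabla_{y_i}f_i(x,x_i)$ and

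$$R_i(x,y)=f_i(x,y_i)+\langle G_i(y),x_i-y_i\rangle .$$

Differentiating $f_i(x,x_i)=0$ shows that $R_i(\cdot,y)$ and its gradient vanish at $y$. Thus $R_i(\cdot,y)$ is the difference between $f_i(\cdot,y_i)$ and its tangent at $y$.

**Definition 2.4** The problem is *t-monotone* if for every $y\in C$ there are positive weights $\lambda_i(y)$ such that

$$\sum_i\lambda_i(y)R_i(x,y)\le0,\qquad\forall x\in C. \tag{2}$$

For $N=1$ this reads

$$f(x,y)\le\langle G(y),y-x\rangle,\qquad\forall x,y\in C, \tag{3}$$

which is a differential form of the 0-diagonal concavity of Zhou and Chen [17]. For $N>1$ it is essential that the weights may depend on $y$ (see Example 3.7).

If $\sigma$ is a probability measure with mean $m$, the *gain* of block $i$ is

$$V_i(\sigma)=\int f_i(x,m_i)\,d\sigma(x)=\int R_i(x,m)\,d\sigma(x). \tag{4}$$

In a game, it is what player $i$ saves by following $\sigma$ instead of always playing $m_i$.

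A *convex perturbation* of the problem adds $h_i(y_i)-h_i(x_i)$ to each $f_i$, where $h_i$ is convex and continuously differentiable. It is a *linear perturbation* if $h_i=\langle r_i,\cdot\rangle$.

A problem with twice continuously differentiable data is *irreducible at* $y$ if there is no nonempty proper set $W$ of blocks such that $\nabla_{x_j}G_i(y)=0$ for all $i\in W$ and $j\notin W$.

## 3. Relations between collapse and monotonicity

**Theorem 3.1** *The following statements are equivalent:*

a) *every linear perturbation of the problem collapses;*

b) *every convex perturbation of the problem collapses;*

c) *no probability measure $\sigma$ on $C$ satisfies $V(\sigma)\ge0$ and $V(\sigma)\ne0$.*

*Proof.* Clearly b) ⇒ a).

a) ⇒ c). Suppose that $\sigma$ has mean $m$, $V(\sigma)\ge0$ and $V_i(\sigma)>0$. Put $F_j(y_j)=\int f_j(x,y_j)\,d\sigma$ and

$$r_j=-\nabla F_j(m_j),\qquad j=1,\dots,N. \tag{5}$$

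By convexity, $F_j(y_j)+\langle r_j,y_j-m_j\rangle\ge V_j(\sigma)$ on $C_j$. Hence $\sigma$ is a coarse solution of the problem perturbed by $r$. It remains one if $r_i$ is replaced by $r_i+s$ with $s$ small.

Since $V_i(\sigma)>0$, the block $x_i$ is not almost surely equal to $m_i$. Therefore $m_i$ is not an extreme point of $C_i$, and $m_i\pm d\in C_i$ for some $d\ne0$. If $m$ solves the perturbed problem, then

$$\langle G_i(m)+r_i+s,d\rangle=0.$$

This cannot hold both for $s=0$ and for a small nonzero multiple of $d$. Thus collapse fails for linear perturbations arbitrarily close to (5).

c) ⇒ b). By Jensen's inequality a convex perturbation does not increase any gain, so it preserves c). It is therefore enough to show that c) implies collapse.

Let $\sigma$ be a coarse solution whose mean $m$ is not a solution, and define $F_j$ as above. By Lemma 2.3 there are $i$ and $z=(z_i,m_{-i})\in C$ with $f_i(z,m_i)>0$. The mean $m'$ of $\sigma'=(1-\varepsilon)\sigma+\varepsilon\delta_z$ differs from $m$ only in block $i$. For $j\ne i$ the equality $z_j=m_j$ gives

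$$V_j(\sigma')=(1-\varepsilon)F_j(m_j)\ge0 .$$

For small $\varepsilon>0$,

$$V_i(\sigma')=(1-\varepsilon)F_i(m'_i)+\varepsilon f_i(z,m'_i)>0 .$$

This contradicts c). ∎

**Theorem 3.2** *A t-monotone problem satisfies the statements of Theorem 3.1. The converse holds if $N=1$, and also if the data are twice continuously differentiable and the problem is irreducible at every point of $C$.*

*Proof.* Integrating (2) with $y=m$ and using (4) gives statement c).

Conversely, assume c). Let $y$ be an interior point and let $\rho$ be a probability measure on $C$ with mean $\bar\rho$. For small $\varepsilon>0$ the point $y_\varepsilon=y-\varepsilon(\bar\rho-y)/(1-\varepsilon)$ belongs to $C$. The measure $\varepsilon\rho+(1-\varepsilon)\delta_{y_\varepsilon}$ has mean $y$, and its gains are

$$\varepsilon\int R_i(x,y)\,d\rho+o(\varepsilon).$$

Hence the convex hull of $\{R(x,y):x\in C\}$ does not meet the open positive orthant. By separation, (2) holds for some $\lambda\ge0$ with $\sum_i\lambda_i=1$. Taking limits provides such a $\lambda$ at the boundary points too. This settles the case $N=1$.

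If the data are twice continuously differentiable, then

$$R_i(y+u,y)=-\sum_j\langle u_i,P_{ij}(y)u_j\rangle+o(\|u\|^2),$$

where $P_{ij}=\nabla_{x_j}G_i$ for $j\ne i$ and $P_{ii}=\nabla_{x_i}G_i-\frac12\nabla^2_{y_iy_i}f_i$. At interior points, (2) yields

$$\sum_{i,j}\lambda_i\langle u_i,P_{ij}(y)u_j\rangle\ge0,\qquad\forall u, \tag{6}$$

and (6) passes to the limits taken above. If $\lambda_i>0=\lambda_j$, testing (6) on vectors supported on the blocks $i$ and $j$ gives $P_{ij}(y)=0$. Irreducibility, applied to $W=\{i:\lambda_i>0\}$, shows that all the weights are positive. ∎

Several algorithms for (EP) assume that the Minty problem has a solution (see [2, Section 2]). An assumption of this kind is necessary for the convergence of all no-regret averages, even without perturbations. The proof uses the same minimax alternative as [1].

**Theorem 3.3** *If all the coarse solutions have mean $x^*$, then there is $\lambda\ge0$, $\lambda\ne0$, such that*

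$$f_\lambda(x,x^*)\le0,\qquad\forall x\in C. \tag{7}$$

*If in addition $x^*$ is interior, the data are twice continuously differentiable and the problem is irreducible at $x^*$, then $\lambda>0$.*

*Proof.* No measure satisfies all the inequalities (1) strictly, since mixing it with a small point mass would give coarse solutions with different means. By the minimax theorem, there is a probability measure $\mu$ on the disjoint union of the sets $C_i$ such that $\int f_i(x,y_i)\,d\mu(i,y_i)\le0$ for all $x\in C$.

Let $\lambda_i=\mu(C_i)$ and $W=\{i:\lambda_i>0\}$. For $i\in W$ let $y_i$ be the conditional mean of $\mu$ on $C_i$. Convexity gives

$$\sum_{i\in W}\lambda_if_i(x,y_i)\le0,\qquad\forall x\in C.$$

Let $z$ solve the problem of the remaining blocks with $x_W=y_W$ fixed. Apply the last inequality to the points which differ from $(y_W,z)$ in one block of $W$. By Lemma 2.3, $(y_W,z)$ is a solution, so it equals $x^*$. This proves (7).

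If $x^*$ is interior, then $G(x^*)=0$ and (7) is inequality (2) at $y=x^*$. Positivity follows from (6) as before. ∎

Now let $N=1$. Recall that $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ on $C\times C$, and *c-monotone* if $f(x,y)+\langle\nabla_xf(x,y),y-x\rangle\ge0$ on $C\times C$. The other ten conditions are defined in [2, Section 2].

**Corollary 3.4** *If $f$ is monotone or c-monotone, then it is t-monotone.*

*Proof.* In the first case, convexity gives $f(x,y)\le-f(y,x)\le\langle G(y),y-x\rangle$. In the second case, $\varphi(t)=f(y+t(x-y),y)$ satisfies $\varphi(t)-t\varphi'(t)\ge0$. Hence $\varphi(t)/t$ is nonincreasing, and $\varphi(1)\le\varphi'(0)=\langle G(y),y-x\rangle$. ∎

Five more of the twelve conditions imply monotonicity [2, Theorem 3.1 and Table 1]. The next two examples show that the remaining five do not guarantee collapse, even for the unperturbed problem.

*Example 3.5* Let $C=[-1,1]$ and $f(x,y)=x^2-3xy+2y^2$. This bifunction is strongly $\nabla$-monotone [2, Example 3.9]. It is weakly monotone since $f(x,y)+f(y,x)=3(x-y)^2$. The only solution is $0$. The measure on $\{-1,1\}$ with mean $1/2$ is a coarse solution, because $1-\frac32y+2y^2>0$ for all $y$.

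*Example 3.6* Let $C=[-1,1]^2$ and $f(x,y)=(2+x_1)(x_2y_1-x_1y_2)$. Since $f(y,x)$ is a negative multiple of $f(x,y)$, the bifunction is pseudomonotone. The measure $\frac14\delta_{(1,0)}+\frac34\delta_{(-1,0)}$ satisfies (1) with equality, but its mean $(-1/2,0)$ is not a solution.

Table 1 collects these facts.

**Table 1.** The twelve conditions and collapse.

| Condition | Implies collapse |
|---|---|
| strongly monotone, strictly monotone, monotone | yes |
| strongly, strictly or plainly $\nabla_{xy}$-monotone | yes |
| c-monotone | yes |
| strongly, strictly or plainly $\nabla$-monotone | no (Ex. 3.5) |
| weakly monotone | no (Ex. 3.5) |
| pseudomonotone | no (Ex. 3.6) |

In a socially concave game [6], $f_\lambda(\cdot,y)$ is concave for some fixed $\lambda>0$, so (2) holds with constant weights. Since

$$R_i(x,y)\ge-\langle G_i(x)-G_i(y),x_i-y_i\rangle,$$

constant weights make the operator $(\lambda_iG_i)_i$ monotone, as in Rosen's theory [12]. Variable weights cover games outside both classes.

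*Example 3.7* Let $C=[0,1]^2$, $c_1(x)=x_1e^{x_2}$ and $c_2(x)=e^{x_2}-x_1x_2$. With $D=e^{x_2}-e^{y_2}-e^{y_2}(x_2-y_2)\ge0$, a direct computation gives

$$R_1(x,y)+e^{y_2}R_2(x,y)=-(x_1-y_1+e^{y_2})D\le0 .$$

Thus every convex perturbation of this game collapses. However, $G(x)=(e^{x_2},e^{x_2}-x_1)$, and the monotonicity of $(\lambda_1G_1,\lambda_2G_2)$ would require $\lambda_1e^{x_2}=\lambda_2$ for all $x_2$.

## 4. Particular cases

For finite games and for linear problems, collapse can be characterized without perturbing the data.

### 4.1 Finite games

Each player now has a finite set of at least two actions, $C_i$ is the simplex of mixed strategies, and the costs are multi-affine, that is, affine in each block.

Multi-affine functions on $C$ correspond bijectively to functions on the pure profiles. Every measure on $C$ induces one on the pure profiles which gives the same integral to all multi-affine functions, so only measures on the pure profiles need to be considered. Their means are their marginals. The product measure with marginals $x$ is denoted by $\sigma_x$.

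**Definition 4.1** A finite game is *strategically pairwise zero-sum* with weights $\lambda>0$ if

$$\lambda_ic_i(x)=\sum_{j\ne i}\langle x_i,A_{ij}x_j\rangle+\langle b_i,x_i\rangle+d_i(x_{-i}),\qquad A_{ij}=-A_{ji}^T, \tag{8}$$

for some matrices $A_{ij}$, vectors $b_i$ and functions $d_i$.

Up to the weights and the terms $d_i$, these are the zero-sum polymatrix games [4]. With $A=(A_{ij})$ and $A_{ii}=0$, formula (8) gives $f_\lambda(x,y)=\langle Ax+b,y-x\rangle$ with $A$ skew-symmetric. This is the monotone linear problem of [2, Section 4.2] with zero diagonal blocks.

**Theorem 4.2** *For any finite game, the statements a), b), c) of Lemma 2.2 hold if and only if there are weights $\lambda>0$ and a mixed profile $x^*$, with support $S=S_1\times\dots\times S_N$, such that*

i) *the game restricted to $S$ is strategically pairwise zero-sum with weights $\lambda$, and $x^*$ is its only Nash equilibrium;*

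ii) *$f_\lambda(a,x^*)<0$ for every pure profile $a\notin S$.*

*In this case $x^*$ is the unique Nash equilibrium and the limit of the averages of every no-regret sequence.*

*Proof.* *Sufficiency.* If $x$ is supported on $S$, skew-symmetry gives

$$f_\lambda(x,x^*)=\langle Ax^*+b,x^*-x\rangle=0,$$

because $x^*$ is a completely mixed equilibrium of the restricted game. By ii) and (1), every coarse solution $\sigma$ is therefore supported on $S$. Let $m$ be its mean. Since $\langle Ax,x\rangle=0$, every $y$ supported on $S$ satisfies

$$0\le\int\langle Ax+b,y-x\rangle\,d\sigma=\langle Am+b,y-m\rangle .$$

Thus $m$ is an equilibrium of the restricted game, and $m=x^*$.

*Necessity.* Suppose that all the coarse solutions have mean $x^*$, which is then the unique Nash equilibrium. Let $S$ be its support. The proof has three steps. The first adapts the dual reduction of [11, 15] to coarse equilibria.

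*Step 1: weights and reduction to the support.* Tucker's theorem [14] states that for every real matrix $M$ there are $\sigma\ge0$ and $\mu\ge0$ with

$$M\sigma\ge0,\qquad M^T\mu\le0,\qquad \mu+M\sigma>0,\qquad \sigma-M^T\mu>0 .$$

Apply it to the matrix with entries $f_i(a,s)$. Its rows are the pairs $(i,s)$ of a player and one of that player's actions, and its columns are the pure profiles $a$.

Since $M\sigma_{x^*}\ge0$, the number $\mu^TM\sigma_{x^*}$ is both nonnegative and nonpositive. Hence $M^T\mu=0$ on $S$, and so $\sigma>0$ on $S$. After normalization, $\sigma$ is a coarse solution. Its marginals are $x^*$, so it vanishes outside $S$. Therefore $M^T\mu<0$ outside $S$.

Put $\lambda_i=\sum_s\mu_{is}$, $W=\{i:\lambda_i>0\}$ and $y_i=\mu_i/\lambda_i\in C_i$ for $i\in W$. Then

$$\sum_{i\in W}\lambda_if_i(x,y_i)\le0,\qquad\forall x\in C.$$

Let $z$ be any mixed profile of the players outside $W$. Applying this inequality to unilateral deviations from $(y_W,z)$ shows that each player in $W$ plays a best response at $(y_W,z)$. The players outside $W$ satisfy all their inequalities (1) strictly at $\sigma$, because $\mu+M\sigma>0$. Hence

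$$(1-\varepsilon)\sigma+\varepsilon\sigma_{(y_W,z)}$$

is a coarse solution for small $\varepsilon>0$, and $(y_W,z)=x^*$ for every $z$. As each player has at least two actions, $W$ contains all the players and $y=x^*$. This proves ii), together with

$$f_\lambda(a,x^*)=0,\qquad\forall a\in S. \tag{9}$$

Moreover, $\mu_{is}=0$ for $s\notin S_i$, so the inequalities for deviations outside the support are strict at $\sigma$. If $\sigma'$ is a coarse solution of the restricted game, then $(1-\varepsilon)\sigma+\varepsilon\sigma'$ is a coarse solution of the whole game for small $\varepsilon>0$. Therefore all the coarse solutions of the restricted game have mean $x^*$. In particular, $x^*$ is its only equilibrium.

*Step 2: a polynomial identity.* From now on only the restricted game is considered. Write $x=x^*+u$, where $u_i$ ranges over the space $U_i$ of vectors in $\mathbb R^{S_i}$ with zero sum, and let $U=\prod_iU_i$. Define $H_i:U\to U_i$ and $\pi_i:U\to\mathbb R$ by

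$$\langle H_i(u),\eta_i\rangle=\lambda_i\big[c_i(x_i^*+\eta_i,x_{-i})-c_i(x_i^*,x_{-i})\big],\qquad \pi_i(u)=\langle H_i(u),u_i\rangle .$$

The map $H_i$ is multi-affine and does not depend on $u_i$, so $\pi_i$ is multi-affine too. Since $x^*$ is a completely mixed equilibrium, $H_i(0)=0$. Furthermore,

$$\lambda_if_i(x,x_i^*+\eta_i)=\langle H_i(u),\eta_i\rangle-\pi_i(u),$$

and (9) becomes

$$\sum_i\pi_i\equiv0 . \tag{10}$$

Let $\mathcal L$ be the span of $\pi_1,\dots,\pi_N$ and of the functions $\langle H(\cdot),\eta\rangle$ with $\eta\in U$. Then every linear function $\ell$ of $u$ belongs to $\mathcal L$.

Indeed, suppose $\ell\notin\mathcal L$. Since $\ell$ and all the elements of $\mathcal L$ vanish at $0$, the function $\ell$ is not in the span of $\mathcal L$ and the constants either. Hence some signed measure $\nu$ on $S$ annihilates $\mathcal L$ and the constants but not $\ell$. As $\sigma_{x^*}$ is positive on $S$, the measure $\sigma_{x^*}+\varepsilon\nu$ is a probability for small $\varepsilon>0$. It satisfies (1) with equality and its mean is not $x^*$, which contradicts Step 1.

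Write $H=J+H^{(2)}+H^{(3)}+\cdots$, where $J$ is linear and $H^{(p)}$ is homogeneous of degree $p$. The functions $\pi_i$ have no terms of degree less than two. Comparing linear terms, every linear function on $U$ has the form $\langle J\,\cdot,\eta\rangle$. Thus $J$ is invertible and $\eta$ is determined by the function. Applying the above claim to $\ell=\langle J\,\cdot,\eta\rangle$ shows that for every $\eta\in U$ there is $\alpha\in\mathbb R^N$ with

$$\langle H(u)-Ju,\eta\rangle=\sum_{l=1}^N\alpha_l\,\pi_l(u),\qquad\forall u\in U. \tag{11}$$

*Step 3: interactions among three or more players vanish.* A multi-affine function on $U$ is uniquely a sum of *parts*, one for each set of players, each part being multilinear in the blocks of that set and independent of the other blocks. Only sets containing $i$ contribute to $\pi_i$.

Let $B_{ij}$ be the $\{i,j\}$-part of $\pi_i$. Fix three distinct players $i,j,k$, and let $T_i,T_j,T_k$ be the $\{i,j,k\}$-parts of $\pi_i,\pi_j,\pi_k$. By (10),

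$$B_{ij}+B_{ji}=0\ \text{ for every pair},\qquad T_i+T_j+T_k=0 . \tag{12}$$

Take $\eta$ supported on block $i$. Then the left-hand side of (11) does not depend on $u_i$. Comparing the parts for $\{j,k\}$, $\{i,k\}$ and $\{i,j,k\}$ gives

$$T_i(\eta_i,u_j,u_k)=(\alpha_j-\alpha_k)B_{jk}(u_j,u_k), \tag{13}$$

$$(\alpha_i-\alpha_k)B_{ik}=0, \tag{14}$$

$$\alpha_iT_i+\alpha_jT_j+\alpha_kT_k=0 . \tag{15}$$

Suppose that the three trilinear forms are not all zero. By (12) at least two of them are nonzero, say $T_i$ and $T_j$. Relation (13), with the roles of $i$ and $j$ exchanged, shows that $B_{ik}\neq0$.

Now choose $\eta_i$ with $T_i(\eta_i,\cdot,\cdot)\ne0$. For the corresponding $\alpha$, relation (13) gives $\alpha_j\ne\alpha_k$, while (14) gives $\alpha_i=\alpha_k$. Then (12) and (15) yield $(\alpha_j-\alpha_k)T_j=0$, a contradiction.

Therefore $H^{(2)}=0$. For $p\ge2$, the terms of degree $p+1$ in (11) read

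$$\langle H^{(p+1)}(u),\eta\rangle=\sum_l\alpha_l\langle H_l^{(p)}(u),u_l\rangle .$$

Since $\eta$ is arbitrary, induction gives $H=J$. Consequently

$$\lambda_ic_i(x)=\lambda_ic_i(x_i^*,x_{-i})+\sum_{j\ne i}B_{ij}(x_i-x_i^*,x_j-x_j^*),$$

which has the form (8) by (12). This proves i). ∎

**Corollary 4.3**

a) *A finite game with an isolated completely mixed equilibrium collapses if and only if it is strategically pairwise zero-sum.*

b) *Fix the action sets. For Lebesgue-almost all costs, if the game collapses, then it has a unique equilibrium, in which either nobody randomizes or exactly two players randomize, each over two actions.*

*Proof.* a) Necessity is Theorem 4.2 with full support. Conversely, (8) gives $\sum_i\lambda_iR_i\equiv0$, so Theorem 3.2 applies.

b) Almost every game has finitely many equilibria [8], so Theorem 4.2 applies to it if it collapses. Fix the support $S$. If at least three players randomize, the vanishing of the trilinear parts is a nontrivial linear condition on the costs. Since $J$ is invertible and has zero diagonal blocks, one player cannot randomize alone. For the same reason, if exactly two players randomize, then their supports have the same size $q$. In that case (12) makes two $(q-1)\times(q-1)$ matrices, one for each player's costs, proportional. This is a nontrivial algebraic condition when $q\ge3$. ∎

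The equilibrium need not be isolated if collapse survives small perturbations.

**Theorem 4.4** *Suppose that a finite game has a completely mixed equilibrium. Then all its sufficiently small linear perturbations collapse if and only if it is strategically pairwise zero-sum. Consequently, an arbitrary finite game collapses under all linear perturbations if and only if it is strategically pairwise zero-sum.*

*Proof.* Sufficiency follows from Theorem 3.2. The last statement follows from the first, because a linear perturbation can turn any completely mixed profile into an equilibrium and preserves the form (8).

For necessity, let $y$ be close to the completely mixed equilibrium, so that $G(y)$ is small. Put

$$\pi_i^y(u)=-R_i(y+u,y)=\langle G_i(y+u)-G_i(y),u_i\rangle .$$

Let $\nu$ be a signed measure on the pure profiles which annihilates the affine functions. For small $\varepsilon>0$, the probability $\sigma_y+\varepsilon\nu$ has mean $y$ and gains $-\varepsilon\int\pi_i^y\,d\nu$. The corresponding perturbation (5) is $-G(y)+O(\varepsilon)$, which is small.

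By the proof of a) ⇒ c) in Theorem 3.1, the subspace of all the vectors $\int\pi^y\,d\nu$ meets the nonnegative orthant only at $0$. By Stiemke's lemma, it is orthogonal to some $\lambda(y)>0$. Thus $\sum_i\lambda_i(y)\pi_i^y$ is affine. Since it has no terms of degree less than two, it is zero.

Fix three distinct players and define the parts $B^y_{ij}$ and $T_i^y$ of $\pi_i^y$ as in Step 3. Then

$$\lambda_iB^y_{ij}+\lambda_jB^y_{ji}=0,\qquad \lambda_iT^y_i+\lambda_jT^y_j+\lambda_kT^y_k=0, \tag{16}$$

where the first relation holds for every pair of players. The form $B^y_{ij}$ is the mixed second derivative of $c_i$ at $y$. It is polynomial in $y$, it does not depend on $y_i$ or $y_j$, and its derivative with respect to $y_k$ is $T_i^y$.

If one of the six bilinear forms of the triple, say $B^y_{ij}$, vanishes identically in $y$, then so does $B^y_{ji}$. Hence $T^y_i=T^y_j=0$, and (16) gives $T^y_k=0$.

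Otherwise, all six forms are nonzero on a nonempty open set of admissible points $y$. There the ratio $\rho_{ij}=\lambda_j/\lambda_i$ is determined by $B^y_{ij}=-\rho_{ij}B^y_{ji}$. It is therefore smooth, with zero derivatives in $y_i$ and $y_j$. Since $\rho_{ij}\rho_{jk}\rho_{ki}=1$, its derivative in $y_k$ is zero as well. Differentiating $B^y_{ij}=-\rho_{ij}B^y_{ji}$ in $y_k$ gives $\lambda_iT^y_i+\lambda_jT^y_j=0$, so $T_k^y=0$. By symmetry, $T_i^y=T_j^y=0$.

In both cases the trilinear parts vanish on an open set, and hence everywhere. Thus $G$ is affine, and the first relation in (16), at any one point $y$, gives (8). ∎

The following examples show the limits of these results. The first shows that isolation cannot simply be dropped from Corollary 4.3 a).

*Example 4.5* Three players choose $u_i\in\{-1,1\}$, with $c_1=-c_2=u_1u_2$ and $c_3=u_1u_2u_3$. In every coarse solution $u_1$ and $u_2$ have mean zero, and every mixed profile with this property is an equilibrium. The game collapses, but it is not of the form (8).

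Duality alone gives identity (10), which is the structure of harmonic games (see [9]). It does not imply collapse, even when $J$ is invertible.

*Example 4.6* Four players choose $u_i\in\{-1,1\}$ and pay $u_iH_i(u)$, where

$$H(u)=(u_2+u_2u_3,\ \ u_3-u_1,\ \ u_4-u_2-u_1u_2,\ \ -u_3).$$

Identity (10) holds and the linear part of $H$ is invertible. Consider the measure with density $1-\frac14u_2(1-u_1)(1-u_3)$ with respect to the uniform one. It gives mean zero to every $H_i$ and every $u_iH_i$, so it is a coarse solution. Its mean $(0,-\frac14,0,0)$ is not an equilibrium.

Finally, the polymatrix structure is not forced if correlated equilibria replace the coarse ones.

*Example 4.7* Three players choose a vertex $u_i=(p_i,q_i)$ of the triangle with vertices $(1,1)$, $(-1,1)$, $(0,-2)$. They pay $\langle H_i(u),u_i\rangle$, where

$$H_1=(-p_2-q_2p_3,\,-p_3),\qquad H_2=(p_1,\,q_3+p_1p_3),\qquad H_3=(q_1+p_1q_2,\,-q_2).$$

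Each cost has a nonzero trilinear part. With $K_1=K_2=\operatorname{diag}(2,1)$ and $K_3=I$, one has $\sum_i\langle H_i,K_iu_i\rangle\equiv0$.

At each vertex $v$, the vector $-K_iv$ is a combination with positive coefficients of the two edges $v'-v$. In a correlated equilibrium, $w_{iv}=\mathbb E[H_i\mathbf 1_{u_i=v}]$ has a nonnegative scalar product with both edges. Since $\sum_{i,v}\langle w_{iv},K_iv\rangle=0$, every $w_{iv}$ is zero.

Therefore $\mathbb E[H_i]=0$ and $\mathbb E[H_iu_i^T]=0$. The latter equalities give $\mathbb E[p_1p_3]=\mathbb E[p_1q_2]=\mathbb E[q_2p_3]=0$, and the former then give $\mathbb E[u]=0$. Thus all the correlated equilibria have the same, completely mixed, marginals.

### 4.2 Linear equilibrium problems

Let $f(x,y)=\langle Px+Qy+r,y-x\rangle$ with $Q$ positive semidefinite. Then

$$R(x,y)=-\langle P(x-y),x-y\rangle .$$

If $C$ is full-dimensional, t-monotonicity means that $P$ is positive semidefinite, and this is c-monotonicity [2, Section 4.2].

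Consider also the quadratic games with costs

$$c_i(x)=\tfrac12\langle x_i,A_{ii}x_i\rangle+\sum_{j\ne i}\langle x_i,A_{ij}x_j\rangle+\langle b_i,x_i\rangle,$$

where each $A_{ii}$ is symmetric and positive semidefinite. Here $R_i(x,y)=-\langle (P(x-y))_i,x_i-y_i\rangle$, with $P_{ii}=A_{ii}/2$ and $P_{ij}=A_{ij}$.

**Corollary 4.8** *Consider a linear equilibrium problem or an irreducible quadratic game with an isolated solution in the interior of $C$. It collapses if and only if $f_\lambda$ is c-monotone for some $\lambda>0$.*

*Proof.* In both cases

$$f_\lambda(x,y)+\langle\nabla_xf_\lambda(x,y),y-x\rangle=-\sum_i\lambda_iR_i(x,y),$$

and this is a quadratic form in $x-y$. If it is nonnegative, Theorem 3.2 gives collapse. Conversely, collapse together with Lemma 2.2 and Theorem 3.3 provides $\lambda>0$ satisfying (7). Since $G(x^*)=0$, the quadratic form is nonnegative on $C-x^*$, which is a neighbourhood of $0$, and hence everywhere. ∎

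The criterion is also easy to apply to nonlinear models.

*Example 4.9* Consider a Cournot oligopoly with $N\ge2$ firms, $C_i=[0,b]$ and $c_i(x)=-x_ip(X)$, where $X=\sum_jx_j$. Suppose that $p$ is twice continuously differentiable and decreasing, and that the revenue $Xp(X)$ is concave. Then all the linear perturbations collapse if and only if $p$ is convex on $[0,Nb]$.

Indeed, if $p$ is convex, the game is socially concave in the sense of [6]. If $p''(X)<0$ at an interior point, let $y_i=X/N$ and let $\sigma$ be uniform on the two points $y\pm\varepsilon(e_1-e_2)$. For small $\varepsilon>0$,

$$V_1(\sigma)=V_2(\sigma)=\frac XN\Big[p(X)-\frac{p(X+\varepsilon)+p(X-\varepsilon)}2\Big]>0,$$

while the other gains are zero. Thus statement c) of Theorem 3.1 fails.

## 5. Conclusions

In finite games, the zero-sum polymatrix structure is necessary, on the support of the limit, for the averages of all no-regret sequences to converge. Uniqueness of the restricted equilibrium and a strict Minty inequality outside the support complete the characterization.

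For smooth convex problems, collapse under all linear perturbations is equivalent to t-monotonicity when there is a single bifunction, or when the system is twice continuously differentiable and everywhere irreducible. For linear problems this is c-monotonicity, a condition that was introduced for descent methods.

These results concern what vanishing regret alone guarantees, and a specific algorithm may converge in more games. Two classifications remain open: the unperturbed finite games that collapse without having an isolated equilibrium (Example 4.5), and the games whose correlated equilibria all have the same marginals (Example 4.7).
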